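\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\lst}{\leq_{\mathrm{st}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Stochastic interlacing of averaged regression quantiles]{Stochastic interlacing of averaged regression quantiles and order statistics, with application to risk analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear model with an intercept, $p$ covariates and log-concave error density, the averaged regression quantile of level $k/n$ lies stochastically between the order statistics of ranks $k-p$ and $k+p$ of the errors. This holds for every sample size and every design. The shift $p$ cannot be reduced, and the continuous error distributions with this property are exactly the bi-log-concave ones. Hence the binomial confidence interval for a quantile keeps its level under a nuisance regression if each end is moved by $p$ ranks. Finite-sample bounds for the expected shortfall also follow. The averaged two-step regression quantile does not have the property, even for normal errors.
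\end{abstract}
\maketitle

\section{Introduction}

\noindent
A risk often has to be assessed from a short record, and the assessment should then carry a guarantee valid for the sample size at hand. For a return with distribution function $F,$ the usual measures of the risk are the value-at-risk $-F^{-1}(\alpha)$ and the expected $\alpha$-shortfall
\begin{equation}\label{shortfall}
-\frac1\alpha\int_0^\alpha F^{-1}(u)\,du .
\end{equation}
For a random sample, a guarantee for the first of them goes back to Thompson \cite{Thompson}: two order statistics enclose $F^{-1}(\alpha)$ with a known binomial probability.

Suppose that the return also depends on exogenous variables,
\begin{equation}\label{model}
Y_i=\beta_0+\bx_i^{\top}\bbe+e_i,\qquad i=1,\ldots,n,
\end{equation}
where $\bx_i\in\R^p$ and the errors are independent with distribution function $F.$ The regression $\alpha$-quantile $(\hat\beta_0(\alpha),\widehat{\bbe}(\alpha))$ of Koenker and Bassett \cite{KB1978} minimizes
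\begin{equation}\label{RQ}
\sum_{i=1}^n\Big[\alpha(Y_i-b_0-\bx_i^{\top}\bb)^++(1-\alpha)(Y_i-b_0-\bx_i^{\top}\bb)^-\Big].
\end{equation}
The role of the sample quantile passes to the \textit{averaged regression quantile}
\[
\bar B_n(\alpha)=\hat\beta_0(\alpha)+\bar{\bx}_n^{\top}\widehat{\bbe}(\alpha),\qquad \bar{\bx}_n=\frac1n\sum_{i=1}^n\bx_i .
\]
Throughout we absorb the constant $\beta_0+\bar{\bx}_n^{\top}\bbe$ into the errors. Thus $F$ is the distribution function of the return at the average covariate, and $\bar B_n(\alpha)$ estimates $F^{-1}(\alpha).$ The ordered errors are denoted by $e_{n:1}\leq\ldots\leq e_{n:n}.$

Bassett and Koenker \cite{BK82} showed that $\bar B_n$ is nondecreasing and proposed it as an empirical quantile function. Jure\v{c}kov\'a and Picek \cite{JP2014} proved its asymptotic equivalence to the sample quantile of the errors. Jure\v{c}kov\'a, Schindler and Picek \cite{JSP} considered a finite $n.$ They expressed $\bar B_n(\alpha)$ as a weighted mean of $p+1$ responses, recorded that it does not exceed $\max_iY_i,$ and found by simulation with $n=25$ that its inverse estimates $F$ well. The weights depend on the data and can be negative, so this expression says little about the distribution of $\bar B_n(\alpha).$

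We ask by how many ranks the covariates can displace this distribution from that of an order statistic. The answer is that for a log-concave error density, and for $k=\lceil n\alpha\rceil,$
\begin{equation}\label{main}
e_{n:k-p}\ \lst\ \bar B_n(\alpha)\ \lst\ e_{n:k+p}.
\end{equation}
Here $X\lst X'$ means that $\PP(X>t)\leq\PP(X'>t)$ for all $t.$ There is no condition on the leverages or on the size of $p<n,$ and there is no remainder term.

To our knowledge, no such bound has been available. Zhou and Portnoy \cite{ZP} justified asymptotically the intervals formed directly by two regression quantiles. Portnoy \cite{Portnoy} obtained a normal approximation of the regression quantile process with error $n^{-1/2}$ up to logarithmic factors, for fixed $p$ and regular designs. The finite-sample method of Chernozhukov, Hansen and Jansson \cite{CHJ} gives a region for all $p+1$ coefficients, which must be projected to get an interval. Other finite-sample results concern the probability that a new random pair $(\bx,Y)$ falls on one side of the fitted hyperplane. They need no shape restriction, but they do not concern the height of the hyperplane at $\bar{\bx}_n.$ For the extreme levels, this probability obeys the exact beta bound of Campi and Garatti \cite{CG2008}. For central levels, the explicit bounds in \cite{CG2023} and \cite{Duchi} have margins of order $(n^{-1}\log n)^{1/2}$ when $p$ is fixed.

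Our proof uses the fact that exponential variables keep their lack of memory given the optimal base of a linear program. This device is due to Dyer, Frieze and McDiarmid \cite{DFM}, whose inequality gives $\E\bar B_n(0+)\leq(p+1)/n$ for standard exponential errors. A related property yields the gamma laws for stopping sets \cite{Zuyev}. The comparison of a distribution with increasing hazard rate to the exponential one is classical, see Barlow and Proschan \cite{BP}. The new step is a path from the constant fit to the regression fit along which the lack of memory persists and the total time on test increases. Such a path turns an identity for Laplace transforms into an inequality for probabilities.

Section 2 proves (\ref{main}) and shows that its assumption and its shift are the best possible. Section 3 treats the two-step version of $\bar B_n(\alpha),$ and Section 4 gives the applications.

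\section{Distribution of $\bar B_n(\alpha)$ under a finite number of observations}

We work under the following conditions.
\begin{description}
\item[(A1)] The errors $e_1,\ldots,e_n$ are independent with a common continuous distribution function $F.$
\item[(A2)] The covariates are nonrandom, and the vectors $\bz_i=\bx_i-\bar{\bx}_n$ span $\R^p,$ $1\leq p<n.$
\end{description}
Random covariates independent of the errors are covered by conditioning. Following \cite{DKW}, we call $F$ \textit{bi-log-concave} if both $\log F$ and $\log(1-F)$ are concave functions with values in $[-\infty,0].$ The class contains all distributions with a log-concave density, for instance the normal, logistic, Laplace, Gumbel, exponential and uniform ones. It also contains some multimodal distributions.

By the regression equivariance we may take $\bbe=\mathbf 0,$ that is, $Y_i=e_i.$ Since $\sum_i\bz_i=\mathbf 0,$ the criterion (\ref{RQ}) at the fitted values $t+\bz_i^{\top}\bb$ equals, up to a constant,
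\begin{equation}\label{crit}
C(t,\bb)+n(1-\alpha)t,\qquad\mbox{where}\quad C(t,\bb)=\sum_{i=1}^n(e_i-t-\bz_i^{\top}\bb)^+ ,
\end{equation}
and $\bar B_n(\alpha)$ is the minimizing value of $t.$ The function $\min_{\bb}C(t,\bb)$ is convex and piecewise linear. Hence $\bar B_n$ is a nondecreasing step function, uniquely determined outside its breakpoints. We take its left-continuous version on $(0,1].$

\begin{theorem}\label{T1}
Assume \textbf{(A1)} and \textbf{(A2)}. Let $0<\alpha\leq1$ and $k=\lceil n\alpha\rceil.$
\begin{enumerate}
\item[(i)] If $\log(1-F)$ is concave and $k+p\leq n,$ then $\bar B_n(\alpha)\lst e_{n:k+p}.$
\item[(ii)] If $\log F$ is concave and $k-p\geq1,$ then $e_{n:k-p}\lst\bar B_n(\alpha).$
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) it suffices to prove
\begin{equation}\label{goal}
\PP\{\bar B_n(k/n)\leq t\}\geq\PP\{e_{n:k+p}\leq t\}
\end{equation}
when $0<F(t)<1.$ Indeed, the case $F(t)=0$ is trivial, and the case $F(t)=1$ follows by monotonicity. We fix such a $t$ and write $v_i(\bb)=t+\bz_i^{\top}\bb.$

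\smallskip
\textit{Step 1. Reduction to a count of residuals.}
Let $\hat{\bb}$ be any minimizer of $C(t,\cdot)$ and let $M=\#\{i:e_i>v_i(\hat{\bb})\}.$ We claim that, with probability 1,
\begin{equation}\label{count}
M\leq n-k-p\quad\Longrightarrow\quad\bar B_n(k/n)\leq t.
\end{equation}
Any $p+1$ of the vectors $\bz_i$ satisfy a nontrivial relation $\sum\gamma_i\bz_i=\mathbf 0,$ while $\sum\gamma_i(e_i-t)\neq0$ almost surely. So at most $p$ residuals $e_i-v_i(\hat{\bb})$ vanish. By the subgradient condition, there are $a_i\in[0,1]$ with $\sum_ia_i\bz_i=\mathbf 0,$ such that $a_i=1$ for positive residuals and $a_i=0$ for negative ones. Thus $\sum_ia_i\leq M+p.$ For $t'>t$ and any $\bb,$
\[
C(t',\bb)\geq\sum_{i=1}^na_i(e_i-t'-\bz_i^{\top}\bb)=C(t,\hat{\bb})-(t'-t)\sum_{i=1}^na_i .
\]
If $M+p\leq n-k,$ it follows that at every level smaller than $k/n$ the criterion (\ref{crit}) is strictly larger at $(t',\bb)$ than at $(t,\hat{\bb}).$ The left continuity of $\bar B_n$ gives (\ref{count}).

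Put $M_0=\#\{i:e_i>t\}.$ The right-hand side of (\ref{goal}) equals $\PP\{M_0\leq n-k-p\}.$ It remains to choose $\hat{\bb}$ so that
\begin{equation}\label{MM}
M\lst M_0 .
\end{equation}

\smallskip
\textit{Step 2. Splitting the hazard.}
The function $H=-\log(1-F)$ is convex and nondecreasing, with $H(-\infty)=0<H(t),$ and it is finite near $t.$ Its right derivative $h$ at $t$ is therefore positive and finite. Define
\[
G(y)=\begin{cases}H(y),&y\leq t,\\ H(t)+h(y-t),&y>t,\end{cases}
\qquad\qquad g(y)=G(y)-hy .
\]
Then $g$ is convex, nonincreasing, and constant on $[t,\infty).$ The difference $H-G$ is nondecreasing and vanishes on $(-\infty,t].$ Hence we can represent the errors as
\[
e_i=\xi_i\wedge c_i,\qquad\PP(\xi_i>y)=\exp\{-G(y)\},\quad\PP(c_i>y)=\exp\{G(y)-H(y)\},
\]
where all $2n$ variables are independent, $\xi_i\in\R$ and $c_i\in(t,\infty].$ In Steps 3--5 we condition on $c_1,\ldots,c_n,$ so that only $\bxi=(\xi_1,\ldots,\xi_n)$ is random.

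\smallskip
\textit{Step 3. Lack of memory.}
Let $\bw:\Omega\to\R^n$ be a Borel map on a Borel set $\Omega\subset\R^n,$ and let $A=A(\bxi)=\{i:\xi_i>w_i(\bxi)\}.$ Call $(\Omega,\bw)$ \textit{stable} if it has the following property. Whenever $\bxi\in\Omega,$ and $\bxi'$ arises from $\bxi$ by replacing each $\xi_i,$ $i\in A(\bxi),$ with an arbitrary number greater than $w_i(\bxi),$ then $\bxi'\in\Omega$ and $\bw(\bxi')=\bw(\bxi).$ For a stable pair, $s>0$ and $\lambda=1/(1+s),$ we have
\begin{equation}\label{memory}
\E\Big[\exp\Big\{-s\sum_{i\in A}\big(G(\xi_i)-G(w_i)\big)\Big\};\ \bxi\in\Omega\Big]=\E\big[\lambda^{|A|};\ \bxi\in\Omega\big].
\end{equation}
To see this, fix $I\subset\{1,\ldots,n\}$ and the coordinates $\xi_i,$ $i\notin I.$ Consider the section of $\{\bxi\in\Omega:A(\bxi)=I\}$ in the remaining coordinates. With each of its points, the section contains the corresponding orthant $\prod_{i\in I}(w_i,\infty),$ and $\bw$ is constant on this orthant. Any two such orthants intersect. So a nonempty section is a single orthant, with a single value of $\bw.$ Conditionally on this orthant, the variables $G(\xi_i)-G(w_i),$ $i\in I,$ are independent standard exponential. Integration over the fixed coordinates and summation over $I$ give (\ref{memory}).

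\smallskip
\textit{Step 4. A path of stable fits.}
For $\bb\in\R^p$ put
\[
w_i(\bb)=v_i(\bb)\wedge c_i,\qquad y_i(\bb)=\xi_i\wedge w_i(\bb)=e_i\wedge v_i(\bb),\qquad A(\bb)=\{i:\xi_i>w_i(\bb)\},
\]
and
\[
L(\bb)=h\sum_{i=1}^ny_i(\bb),\qquad \Pi(\bb)=\sum_{i=1}^ng(y_i(\bb)),\qquad T(\bb)=L(\bb)+\Pi(\bb).
\]
Thus $T(\bb)=\sum_iG(y_i(\bb))$ is the total time on test on the scale $G.$ With $W=\sum_iG(\xi_i),$
\begin{equation}\label{WT}
W-T(\bb)=\sum_{i\in A(\bb)}\big(G(\xi_i)-G(w_i(\bb))\big).
\end{equation}

The function $L(\bb)=h\{\sum_ie_i-C(t,\bb)\}$ is concave. Its upper level sets are compact, because for every $\bb\neq\mathbf 0$ some $\bz_i^{\top}\bb$ is negative. The function $\Pi$ is convex, because each $y_i$ is concave and $g$ is convex and nonincreasing. Moreover, $\Pi$ is minimal at $\mathbf 0,$ since
\[
g(y_i(\bb))\geq g(e_i)=g(e_i\wedge t)=g(y_i(\mathbf 0)).
\]

For $L(\mathbf 0)\leq\ell\leq\max L,$ let $\bb(\ell)$ be the point of smallest Euclidean norm among the minimizers of $\Pi$ on $\{L\geq\ell\}.$ Denote the set of all these points by $\mathcal P.$ We have $\bb(L(\mathbf 0))=\mathbf 0,$ and we choose
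\[
\hat{\bb}=\bb(\max L),
\]
which minimizes $C(t,\cdot).$ Notice that $L(\bb(\ell))=\ell.$ Otherwise $\bb(\ell)\neq\mathbf 0,$ and a small move towards $\mathbf 0$ would keep the constraint, reduce the norm and not increase $\Pi.$

The optimal value $\Pi(\bb(\ell))$ is a nondecreasing convex function of $\ell.$ It is lower semicontinuous by compactness, and so it is continuous on the closed interval. Consequently $T(\bb(\ell))=\ell+\Pi(\bb(\ell))$ is continuous and strictly increasing. For $u\in\R,$ the set $\mathcal P$ therefore contains a point $\bb_u$ with $T(\bb_u)=u$ exactly when $\bxi$ belongs to
\[
\Omega_u=\{\bxi:\ T(\mathbf 0)\leq u\leq T(\hat{\bb})\},
\]
and this point is unique.

We next show that membership in $\mathcal P$ is a local property. Say that $\bb'$ \textit{improves} $\bb$ if
\[
L(\bb')\geq L(\bb),\qquad\Pi(\bb')\leq\Pi(\bb),\qquad\mbox{and}\quad\big(\,\Pi(\bb')<\Pi(\bb)\ \mbox{ or }\ \|\bb'\|<\|\bb\|\,\big).
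\]
No point of $\mathcal P$ can be improved, because $L(\bb(\ell))=\ell.$ Conversely, let $\bb$ admit no improvement. Then $L(\bb)\geq L(\mathbf 0),$ for otherwise $\mathbf 0$ would improve it, and hence $\bb=\bb(L(\bb))\in\mathcal P.$ If $\bb'$ improves $\bb,$ then by convexity so does every point of the segment $(\bb,\bb'].$ Thus the restrictions of $L$ and $\Pi$ to any neighborhood of $\bb$ decide whether $\bb\in\mathcal P.$ They also determine $T(\bb)$ and decide whether $\bb$ maximizes $L.$

Now replace each $\xi_i,$ $i\in A(\bb),$ with any number greater than $w_i(\bb).$ For these indices $y_i=w_i$ near $\bb,$ both before and after the replacement. The other functions $y_i$ do not change at all. So $L$ and $\Pi$ do not change near $\bb.$ Since $\bb_u$ is the only point of $\mathcal P$ with $T=u,$ and $\hat{\bb}$ is the only point of $\mathcal P$ which maximizes $L,$ the pairs
\begin{equation}\label{pairs}
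\big(\R^n,\bw(\mathbf 0)\big),\qquad\big(\R^n,\bw(\hat{\bb})\big),\qquad\big(\Omega_u,\bw(\bb_u)\big),\quad u\in\R,
\end{equation}
are stable. As for measurability, the set of $(\bxi,\bb)$ such that $\bb$ can be improved is a projection of a $\sigma$-compact set. Hence the maps $\bxi\mapsto\hat{\bb}$ and $(\bxi,u)\mapsto\bb_u$ have Borel graphs, and so they are Borel.

\smallskip
\textit{Step 5. Comparison of the two ends of the path.}
Since $c_i>t,$ we have $|A(\mathbf 0)|=M_0.$ Put $M_1=|A(\hat{\bb})|.$ The inequality $e_i>v_i(\hat{\bb})$ implies $\xi_i>w_i(\hat{\bb}),$ so that $M\leq M_1.$ For $s>0,$
\[
\exp\{-s(W-T(\hat{\bb}))\}-\exp\{-s(W-T(\mathbf 0))\}=s\int_{\R}I[\bxi\in\Omega_u]\exp\{-s(W-u)\}\,du .
\]
On $\Omega_u$ we have $W-u=W-T(\bb_u).$ Take expectations, and apply (\ref{memory}) and (\ref{WT}) to each of the pairs (\ref{pairs}). With $\lambda=1/(1+s)$ this gives
\[
\E\lambda^{M_1}-\E\lambda^{M_0}=s\sum_{m=0}^nq_m\lambda^m,\qquad q_m=\int_{\R}\PP\{\bxi\in\Omega_u,\ |A(\bb_u)|=m\}\,du .
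\]
The numbers $q_m$ are nonnegative, hence finite, and they do not depend on $s.$ On the other hand, $\lambda^j=1-s\sum_{m=1}^j\lambda^m$ for $j=0,1,\ldots,$ and therefore
\[
\E\lambda^{M_1}-\E\lambda^{M_0}=s\sum_{m=1}^n\big[\PP(M_0\geq m)-\PP(M_1\geq m)\big]\lambda^m .
\]
After division by $s$ we have two polynomials which agree for all $\lambda\in(0,1).$ Their coefficients agree, that is,
\[
\PP(M_0\geq m)-\PP(M_1\geq m)=q_m\geq0,\qquad m=1,\ldots,n .
\]
Averaging over $c_1,\ldots,c_n,$ we obtain (\ref{MM}), and (i) is proven.

\smallskip
\textit{Step 6. The lower bound.}
The averaged regression quantile of the errors $-e_i$ at the level $(n-k+1)/n$ equals $-\bar B_n(\frac{k-1}{n}+).$ Their order statistic of rank $n-k+1+p$ equals $-e_{n:k-p}.$ If $\log F$ is concave, then (i) applies to these errors and gives
\begin{equation}\label{right}
e_{n:k-p}\lst\bar B_n\big(\tfrac{k-1}{n}+\big)\leq\bar B_n(\alpha).
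\end{equation}
This proves (ii).
\end{proof}

The limits of Theorem \ref{T1} can be seen in the one-way layout with $p+1$ groups of sizes $n_0,\ldots,n_p.$ There the criterion (\ref{RQ}) splits over the groups, and $\bar B_n(\alpha)$ is the mean of the sample $\alpha$-quantiles of the groups with the weights $n_j/n.$ We call the case $p=1,$ $n_0=n_1,$ the \textit{two-sample design}.

\begin{remark}
The inequalities (\ref{main}) need not hold for an individual sample. In the two-sample design, let slightly more than half of one group exceed $2,$ and let all other errors lie in $(0,1).$ Then $\bar B_n(1/2)>1,$ so it exceeds about three quarters of the errors.
\end{remark}

\begin{theorem}\label{T2}
Assume \textbf{(A1)}.
\begin{enumerate}
\item[(i)] For standard exponential errors and any one-way layout with $p+1$ groups, the relation $\bar B_n(1/n)\lst e_{n:p}$ is false. Thus the shift in Theorem \ref{T1}(i) cannot be reduced to $p-1$ for any $n>p\geq1.$
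\item[(ii)] If $\log(1-F)$ is not concave, then there is $c>0$ such that, in every two-sample design, the relation $\bar B_n(\alpha)\lst e_{n:j}$ is false for all $\alpha$ and all $1\leq j\leq cn.$
\end{enumerate}
The symmetric statements hold for the lower bound. In particular, the two bounds of Theorem \ref{T1} hold for all designs and all admissible $\alpha$ if and only if $F$ is bi-log-concave.
\end{theorem}

\begin{proof}
(i) The minimum of the $j$-th group, multiplied by $n_j,$ is standard exponential. Hence $n\bar B_n(1/n)$ has the gamma distribution with shape $p+1.$ As $t\downarrow0,$ the probability $\PP\{\bar B_n(1/n)\leq t\}$ is of order $t^{p+1},$ while $\PP\{e_{n:p}\leq t\}$ is of exact order $t^p.$

(ii) By continuity, $\log(1-F)$ is not midpoint concave. So there are $t$ and $d>0$ with
\[
\rho:=\big[(1-F(t-d))(1-F(t+d))\big]^{1/2}>1-F(t),
\]
and necessarily $0<F(t)<1.$ If one group lies above $t-d$ and the other above $t+d,$ then $\bar B_n(\alpha)>t$ for all $\alpha.$ This event has probability $\rho^n.$ Write
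\begin{equation}\label{KL}
K(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.
\end{equation}
For $j\leq cn$ and $c<F(t),$ Chernoff's inequality gives $\PP\{e_{n:j}>t\}\leq\exp\{-nK(c,F(t))\}.$ As $c\downarrow0,$ we have $\exp\{-K(c,F(t))\}\to1-F(t)<\rho,$ so a small $c$ has the required property. The statements on the lower bound follow by a change of signs.
\end{proof}

\section{Comparison with the averaged two-step regression quantile $\widetilde B_n(\alpha)$}

The two-step regression quantile \cite{JP2005} first estimates the slopes by an R-estimator $\widetilde{\bbe}_{nR}.$ Its averaged version $\widetilde B_n(\alpha)$ is the $[n\alpha]$-th order statistic of the residuals $Y_i-\bz_i^{\top}\widetilde{\bbe}_{nR}.$ It is shown in \cite{JSP} that $\widetilde B_n(\alpha)-\bar B_n(\alpha)=o_p(n^{-1/2})$ under regularity conditions, and the median scores are recommended there. For even $n,$ these scores equal $-\frac12$ for the lower half of the ranks and $\frac12$ for the upper half. The following result shows that Theorem \ref{T1} does not carry over to $\widetilde B_n(\alpha).$

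\begin{theorem}\label{T3}
Consider the two-sample design with $n=2m,$ $m\geq3$ odd, standard normal errors and the median scores. If $[n\alpha]\geq\frac34n+\frac32,$ then the relation $\widetilde B_n(\alpha)\lst e_{n:j}$ is false for every $j\leq\frac45n+1.$
\end{theorem}

\begin{proof}
Code the groups by $z_i=\pm1.$ The rank dispersion minimized by the R-estimator equals $\frac12\min_a\sum_i|e_i-a-z_ib|.$ Hence the estimated slope is $(\mu_+-\mu_-)/2,$ where $\mu_\pm$ are the medians of the groups.

Let $t>0.$ Consider the event that the first $(m+1)/2$ errors of the group $z_i=1$ are below $-2t/5,$ the other $(m-1)/2$ errors of that group are above $4t/5,$ and all errors of the group $z_i=-1$ are positive. On this event the slope is below $-t/5.$ So at least $(m-1)/2$ residuals exceed $t,$ and $\widetilde B_n(\alpha)>t.$ As $t\to\infty$ with $n$ fixed, the logarithm of the probability of the event is asymptotic to
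\[
-\frac{t^2}{2}\Big(\frac4{25}\cdot\frac{m+1}2+\frac{16}{25}\cdot\frac{m-1}2\Big)=-\frac{t^2}2\Big(\frac n5-\frac6{25}\Big).
\]
In contrast, $\log\PP\{e_{n:j}>t\}\sim-\frac12t^2(n-j+1),$ where $n-j+1\geq n/5.$ Thus $\PP\{\widetilde B_n(\alpha)>t\}>\PP\{e_{n:j}>t\}$ for large $t.$
\end{proof}

In this model a shift by one rank suffices for $\bar B_n(\alpha),$ whereas a shift valid for $\widetilde B_n(\alpha)$ must be at least about $n/20.$

\section{Applications and numerical illustrations}

In this section we assume \textbf{(A1)}, \textbf{(A2)} and that $F$ is bi-log-concave. We start with the interval for the value-at-risk. Its computation needs no estimate of the error density and no resampling.

\begin{corollary}\label{C1}
For $0<\alpha<1$ and integers $p<r<r'\leq n-p,$
\[
\PP\Big\{\bar B_n\Big(\frac{r-p}n\Big)\leq F^{-1}(\alpha)<\bar B_n\Big(\frac{r'+p}n\Big)\Big\}\geq\sum_{j=r}^{r'-1}\binom nj\alpha^j(1-\alpha)^{n-j}.
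\]
\end{corollary}

\begin{proof}
Put $t=F^{-1}(\alpha).$ By Theorem \ref{T1},
\[
\PP\{\bar B_n(\tfrac{r-p}n)\leq t\}-\PP\{\bar B_n(\tfrac{r'+p}n)\leq t\}\geq\PP\{e_{n:r}\leq t\}-\PP\{e_{n:r'}\leq t\},
\]
which is the assertion.
\end{proof}

Take $n=25$ and $p=2,$ as in the simulations of \cite{JSP}. With $r=8$ and $r'=18,$ the interval $[\bar B_{25}(0.24),\bar B_{25}(0.80)]$ covers the median with probability at least $0.956,$ whatever the covariates are. For a one-sided example, $\bar B_n(1/n)\leq F^{-1}(0.05)$ holds with probability at least $\PP\{\mathrm{Bin}(n,0.05)\geq p+1\}.$ This exceeds $0.95$ for the following sample sizes, where $p=0$ is the classical case:
\[
\begin{array}{c|cccc}
p&0&1&2&3\\ \hline
n&59&93&124&153
\end{array}
\]

Theorem \ref{T1} also controls the error of approximating $\bar B_n(\alpha)$ by an order statistic, both in the center of the distribution and in its tails.

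\begin{corollary}\label{C2}
(i) If $k=\lceil n\alpha\rceil$ and $p<\min(k,n-k),$ then
\[
\sup_t\big|\PP\{\bar B_n(\alpha)\leq t\}-\PP\{e_{n:k}\leq t\}\big|\leq\frac{p}{\sqrt{\pi\,(\min(k,n-k)-p)}}.
\]
(ii) If $0<\alpha<F(t)<1,$ then along any sequence of designs with $p=o(n),$
\[
n^{-1}\log\PP\{\bar B_n(\alpha)>t\}\to-K(\alpha,F(t)),
\]
with $K$ given in (\ref{KL}). The lower tail behaves symmetrically.
\end{corollary}

\begin{proof}
By Theorem \ref{T1}, the difference in (i) is bounded by a sum of $p$ probabilities $\PP\{\mathrm{Bin}(n,F(t))=j\}$ with $|j-k|\leq p.$ Each of them is maximal at $F(t)=j/n.$ By Stirling's bounds the maximum is at most
\[
\{n/(2\pi j(n-j))\}^{1/2}\leq\{\pi\min(j,n-j)\}^{-1/2}.
\]
The probability in (ii) lies between $\PP\{\mathrm{Bin}(n,F(t))<k-p\}$ and $\PP\{\mathrm{Bin}(n,F(t))<k+p\}.$ Both have the stated exponent by Cram\'er's theorem.
\end{proof}

For fixed $\alpha\in(0,1),$ the error in (i) is $\mathcal O(p/\sqrt n)$ uniformly over all designs and all bi-log-concave $F,$ with no logarithmic factor.

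Finally, consider the expected shortfall (\ref{shortfall}), estimated by $-\alpha^{-1}\int_0^\alpha\bar B_n(u)du.$ The next result bounds the mean of this estimate and gives a confidence interval.

\begin{corollary}\label{C3}
(i) For $1\leq k\leq n-p,$
\[
\frac1n\sum_{j=1}^k\E e_{n:j}\ \leq\ \E\int_0^{k/n}\bar B_n(u)\,du\ \leq\ \frac1n\sum_{j=1}^k\E e_{n:j+p}.
\]
(ii) Let $0<\delta<1$ and $\eta=p/n+\{\log(2n/\delta)/(2n)\}^{1/2}.$ With probability at least $1-\delta,$ we have $\sup_u|F(\bar B_n(u))-u|\leq\eta$ and, for all $\alpha\in[3\eta,1-\eta],$
\[
3\eta\,\bar B_n(0+)+\int_{2\eta}^{\alpha-\eta}\bar B_n(u)\,du\ \leq\ \int_0^\alpha F^{-1}(u)\,du\ \leq\ \int_\eta^{\alpha+\eta}\bar B_n(u)\,du .
\]
\end{corollary}

\begin{proof}
(i) The expectations exist because the tails of $F$ decrease at least exponentially. The upper bound follows from Theorem \ref{T1}(i). For the lower bound we use the identity $\bar B_n(u)=-n^{-1}\sum_ie_i\hat a_i'(u)$ from \cite{JP2014} (see also \cite{JSP}). Here $\hat a_i(u)\in[0,1]$ are the regression rank scores, which are continuous and piecewise linear, with $\sum_i\hat a_i(u)=n(1-u).$ The identity gives
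\[
n\int_0^{k/n}\bar B_n(u)\,du=\sum_{i=1}^ne_i\big(1-\hat a_i(k/n)\big)\geq\sum_{j=1}^ke_{n:j}.
\]

(ii) Put $\varepsilon=\eta-p/n.$ By Theorem \ref{T1}(i), (\ref{right}) and Hoeffding's inequality, each of the $2n$ events
\[
F\big(\bar B_n(\tfrac kn)\big)>\tfrac{k+p-1}n+\varepsilon,\qquad F\big(\bar B_n(\tfrac{k-1}n+)\big)<\tfrac{k-p}n-\varepsilon,\qquad k=1,\ldots,n,
\]
has probability at most $\exp(-2n\varepsilon^2)=\delta/(2n).$ (The first event is empty for $k+p>n,$ and the second for $k\leq p.$) Outside their union, monotonicity gives $|F(\bar B_n(u))-u|\leq\eta$ for all $u.$

Since $\log F$ is concave, $F$ is strictly increasing on $\{0<F<1\}.$ Hence $F^{-1}(u-\eta)\leq\bar B_n(u)\leq F^{-1}(u+\eta),$ each inequality holding when the argument of $F^{-1}$ lies in $(0,1).$ This yields the upper bound, and also $\int_{3\eta}^\alpha F^{-1}\geq\int_{2\eta}^{\alpha-\eta}\bar B_n.$ Finally, $y\mapsto F^{-1}(\exp y)$ is convex, so by Jensen's inequality
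\[
\frac1{3\eta}\int_0^{3\eta}F^{-1}(u)\,du\geq F^{-1}\big(3\eta\exp(-1)\big)\geq F^{-1}(\eta)\geq\bar B_n(0+).\qedhere
\]
\end{proof}

\section{Conclusion}

Under bi-log-concave errors, each covariate displaces the distribution of the averaged regression quantile by at most one rank, whatever the design is. Confidence bounds for the value-at-risk under a nuisance regression can therefore be read from binomial tables. The guarantee does not extend to the two-step version. By Theorem \ref{T2} it does not extend to any other continuous error distribution either, in particular not to the Cauchy distribution.

Theorem \ref{T1} compares the distributions at one level $\alpha$ at a time. We do not know whether each of its two inequalities holds jointly in $\alpha$ under a suitable coupling. A positive answer would replace $\log(2n/\delta)$ by $\log(2/\delta)$ in Corollary \ref{C3}.

\end{document}
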